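# The Multimodality Criterion of Clusterability: Random Distances Are Unimodal for All Gaussians and All Planar Convex Bodies, but Not for All Convex Bodies in Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to check clusterability before clustering is to test whether the histogram of pairwise distances has more than one mode. The method presupposes that a single cluster yields a single mode. We decide this premise for the two standard models of a single cluster.

For a Gaussian distribution, in any dimension and with any covariance, the distance between two independent points is unimodal. The result is sharp: it holds for every power $s\ge1$ of the distance and fails for every power $0<s<1$.

For uniform distributions on convex bodies in $\mathbb R^d$, the distance is always unimodal if and only if $d\le2$.

We also show that looking for a valley in the histogram, instead of a second mode, gives an a priori test with error bounds on both sides that do not depend on the dimension.

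## 1 Introduction

Ben-David [3] asks of a notion of clusterability that one can check it efficiently. Most notions refer to an optimal clustering, which is hard to find. Kłopotek [10] responds with a gap condition that is verified after running $k$-means++.

Among the methods he reviews, only one gives its verdict before any clustering is done. This is the proposal of Ackerman, Adolfsson and Brownstein [1]: compute the pairwise distances, and call the data clusterable if their distribution is multimodal. Kłopotek objects that points spread over a thin ring give two modes.

A ring has a hole, however, and a defender of the method may regard the hole as structure. The decisive cases are those that everybody accepts as one cluster: a Gaussian cloud, and a uniformly filled convex region. So let $X,Y$ be independent points from such a distribution. Is the law of
$$D=\|X-Y\|$$
unimodal? To our knowledge this has not been settled for either model.

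Our contribution consists of the following:

- A convex body in each dimension $d\ge3$ for which $D$ is not unimodal. In high dimension even a box will do (Theorem 1).
- A proof that $D$ is unimodal for every Gaussian distribution, and that no smaller power of $D$ has this property (Theorem 2).
- A proof that $D$ is unimodal for every planar convex body (Theorem 3). Thus the ring cannot be replaced by any convex region of the plane.
- A modified criterion that is misled neither by log-concave distributions nor by the circle, and that detects data separated by the gap of [10] (Theorem 4).

Section 2 reviews earlier work and fixes notation. Section 3 gives the counterexamples. Sections 4 and 5 treat the Gaussian and the planar case. Section 6 presents the modified criterion. Sections 7 and 8 discuss the results and state what remains open.

## 2 The distance histogram in the previous work

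The method of [1], evaluated further in [2], applies a test of unimodality such as the dip test [8] to the pairwise distances. Its premise is supported there by simulation. Kalogeratos and Likas [9] apply the dip test to the distances from one data point at a time. Other tests, such as that of Guo and Shah [7], use one-dimensional projections instead of distances.

For Gaussians, two partial facts are classical. First, $D^2$ is a sum of independent gamma variables, hence self-decomposable, hence unimodal [15]. This does not settle the question, since taking a root can destroy unimodality. Second, Ehrhard's inequality [5] implies that the density of $D$ decreases beyond the median. It says nothing about modes below the median.

For convex bodies, the law of $D$ is a classical object of integral geometry [12, 13], with explicit formulas for special shapes. Let $|K|$ be the volume of $K\subset\mathbb R^d$. The vector $X-Y$ has density $|K\cap(K+x)|/|K|^2$, so $D$ has the continuous density
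$$p(r)=\frac{r^{d-1}}{|K|^2}\int_{S^{d-1}}|K\cap(K+r\theta)|\,d\theta. \tag{1}$$
Let $\ell(\theta,\xi)$ be the length of the chord cut by $K$ from the line $\xi+\mathbb R\theta$. Then
$$|K\cap(K+r\theta)|=\int_{\theta^\perp}(\ell(\theta,\xi)-r)_+\,d\xi. \tag{2}$$
In particular, the left side is convex in $r\ge0$. For $d=1$ the density (1) is decreasing.

A law on the line is *unimodal* if its distribution function is convex up to some point and concave after it. We use the following standard fact [4, Chapter 1].

**(W)** A weak limit of unimodal laws is unimodal.

## 3 Non-suitability of the multimodality criterion for convex clusters

**Theorem 1.** *(i) For every $d\ge3$ there is a centrally symmetric convex body in $\mathbb R^d$ for which $D$ is not unimodal. (ii) For all large $d$ there is a rectangular box with this property.*

The idea for (i) is that a circular cylinder has unusually many chords whose length is close to its diameter. This logarithmic singularity is familiar from stereology. We keep a piece of the cylinder and flatten the rest of the body, until a critical point of $p$ lands on the singularity.

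*Proof of (i).* For $L\ge1/2$, let $P_L$ be the convex hull, in the $(y,z)$-plane, of the disc $y^2+z^2\le1/4$ and the points $(\pm L,0)$. Put $K_L=[-L,L]\times P_L\subset\mathbb R^3$. Write $d\nu=d\theta\,d\xi$ for the measure on oriented lines. By (1) and (2), the density of $D$ is proportional to
$$q_L(r)=r^2H_L(r),\qquad H_L(r)=\int(\ell-r)_+\,d\nu .$$
The function $H_L(r)$ is convex in $r$ and continuous in $(L,r)$.

*Choice of $L$.* The cylinder $K_{1/2}$ has diameter $\sqrt2<3/2$. Therefore
$$q_{1/2}'(1+)=\int_{\ell>1}(2\ell-3)\,d\nu<0.$$

Now let $L\to\infty$ and divide the first two coordinates by $L$. The body tends to $\{|x|\le1,\ |y|+2|z|\le1\}$. This limit meets its vertical translate by $t\ge0$ in volume $2(1-t)_+^2$. Hence
$$L^{-2}|K_L\cap(K_L+r\theta)|\to2(1-r|\theta_3|)_+^2,\qquad L^{-2}q_L(r)\to8\pi r\int_0^r(1-t)_+^2\,dt .$$
The last function has a positive derivative at $r=1$. One-sided derivatives of convergent convex functions converge wherever the limit is differentiable. Applying this to $L^{-2}H_L$ gives $q_L'(1-)>0$ for large $L$.

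By convexity, $H_L'(1+)$ is an infimum of difference quotients and $H_L'(1-)$ is a supremum of them. So the sets $\{L:q_L'(1+)<0\}$ and $\{L:q_L'(1-)>0\}$ are open in $[1/2,\infty)$. They are nonempty, and they are disjoint because $q_L'(1-)\le q_L'(1+)$. By connectedness some $L$ belongs to neither. Fix it, and drop the subscript:
$$q'(1-)\le0\le q'(1+). \tag{3}$$

*Chords of length close to 1.* Lines near the $z$-axis enter and leave the body through the cylindrical part of its boundary. Write the direction of such a line as $(\sin\psi,\cos\psi\sin\varphi,\cos\psi\cos\varphi)$. Let $(h,\eta)$ be orthonormal coordinates in $\theta^\perp$, with $h$ measured along $(0,\cos\varphi,-\sin\varphi)$. Then
$$d\nu=\cos\psi\,d\psi\,d\varphi\,dh\,d\eta,\qquad \ell=\frac{\sqrt{1-4h^2}}{\cos\psi}.$$
Thus $\ln\ell=a^2-b^2$, where $a=\sqrt{-\ln\cos\psi}$ and $b=\sqrt{-\frac12\ln(1-4h^2)}$. These are bi-Lipschitz changes of variable for small $\psi,h\ge0$.

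For $b\ge\sqrt t$, the set $\{a\ge0:0<a^2-b^2<t\}$ has length at least $t/(3b)$. Integrate over $b$ up to a small constant, and repeat with $a$ and $b$ exchanged. For some $c>0$ and all small $t>0$ we obtain
$$\nu\{1<\ell<1+t\}\ge ct\ln(1/t),\qquad \nu\{1-t<\ell<1\}\ge ct\ln(1/t). \tag{4}$$

*A local minimum.* We have
$$H(1+t)=H(1)+tH'(1+)+\int_{1<\ell<1+t}(1+t-\ell)\,d\nu,$$
and the analogous formula for $H(1-t)$. By (3) and (4), for some $c'>0$,
$$q(1\pm t)\ge q(1)+c't^2\ln(1/t)-O(t^2).$$
So $r=1$ is a strict local minimum of the density, and $D$ is not unimodal.

For $d>3$ take $K_L\times[-\varepsilon,\varepsilon]^{d-3}$. By (W), its distance is not unimodal when $\varepsilon$ is small. ∎

*Proof of (ii).* Take $[0,1]^2\times[0,\varepsilon]^{d-2}$ with $(d-2)\varepsilon^2/6=0.01$. As $d\to\infty$, $D$ converges in law to $\sqrt{0.01+R^2}$, where $R$ is the distance in the unit square. By (1), $R$ has density $2s(\pi-4s+s^2)$ on $[0,1]$. The limit law therefore has density $2r(\pi-4s+s^2)$ at $r=\sqrt{0.01+s^2}$. At $s=0,\ 0.01,\ 0.1$ its values are $0.628\ldots,\ 0.623\ldots,\ 0.778\ldots$. The limit is not unimodal, and (W) gives the claim. ∎

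## 4 A single Gaussian cluster

**Theorem 2.** *(i) Let $X,Y$ be independent with the same Gaussian law, in $\mathbb R^d$ or in a separable Hilbert space. Then $D^s$ is unimodal for every $s\ge1$. (ii) For each $0<s<1$ there is a finite-dimensional Gaussian law for which $D^s$ is not unimodal.*

The proof occupies this section. We express the logarithmic derivative of the density through a closed system of differential equations, one for each principal axis except the longest. The unknowns need not be monotone, but their ratios to the leading one are, for as long as we need them.

**Reduction.** The vector $X-Y$ is a centred Gaussian. So $D^2$ is a sum of independent variables with densities proportional to $y^{-1/2}e^{-\beta_iy}$. By (W) we may truncate the sum, add small terms and perturb the rates. We therefore assume
$$0<\beta_0<\beta_1<\dots<\beta_n,\qquad n\ge2.$$
Put $b_i=\beta_i-\beta_0$, and on $(0,\infty)$ define
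$$k_i(y)=y^{-1/2}e^{-b_iy},\qquad f=k_0*\dots*k_n,\qquad \phi=f'/f,\qquad S=1+2y\phi .$$
The density of $D^s$ at the point $y^{s/2}$ is proportional to $y^{1-s/2}e^{-\beta_0y}f(y)$. Its logarithmic derivative in $y$ is
$$\frac{S(y)-(s-1)}{2y}-\beta_0. \tag{5}$$

**Lemma 1.** *There is $y_0\in(0,\infty]$ such that $S$ is positive and strictly decreasing on $(0,y_0)$, and $S\le0$ on $[y_0,\infty)$.*

The lemma proves (i). Indeed, for $s\ge1$ the fraction in (5) is then positive only on an initial interval, possibly empty, and it decreases there. So (5) changes sign at most once, from plus to minus.

**The differential system.** For $i=1,\dots,n$ let
$$G_i(y)=\int_0^ye^{-b_i(y-u)}f(u)\,du,\qquad x_i=\frac{G_i'}{f}=1-\frac{b_iG_i}{f}<1.$$
Differentiating the last expression gives
$$x_i'=\phi\,(1-x_i)-b_ix_i. \tag{6}$$

Rescaling the convolution to the simplex $\Delta=\{t_j\ge0,\ t_0+\dots+t_n=1\}$ gives
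$$f(y)=y^{(n-1)/2}\int_\Delta e^{-y\sum_jb_jt_j}\prod_jt_j^{-1/2}\,dt. \tag{7}$$
Hence $yf'=\frac{n-1}2f+\sum_ib_i\,\partial f/\partial b_i$. The convolution of $k_i$ with $e^{-b_iy}$ equals $2yk_i$, so $\partial f/\partial b_i=-G_i/2$. It follows that
$$S=x_1+\dots+x_n. \tag{8}$$
Equations (6) and (8) are a form of the known differential system for the normalising constant of the Bingham distribution [14].

We need two more facts. By (7), $1-x_i$ equals $2b_iy$ times the mean of $t_i$ under the weight appearing in (7). So $x_i$ is smooth up to $y=0$, and
$$x_i(0)=1,\qquad x_i'(0)=-\frac{2b_i}{n+1}. \tag{9}$$
Next,
$$e^{b_1y/2}(k_0*k_1)(y)=\int_0^\pi\cosh\Big(\frac{b_1y}2\cos\alpha\Big)\,d\alpha$$
is positive and nondecreasing. Convolution with positive functions on $(0,\infty)$ preserves this property. So $e^{b_1y/2}f$ is nondecreasing, that is,
$$\phi\ge-b_1/2. \tag{10}$$

*Proof of Lemma 1.* Let $y_1\in(0,\infty]$ be the first zero of $x_1$. On $(0,y_1)$ put
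$$\rho_i=x_i/x_1,\qquad R=\sum_{i=1}^n\rho_i,\qquad \omega=\phi/x_1,\qquad v=1/x_1>1.$$
From (6),
$$\rho_i'=\omega\,(1-\rho_i)-(b_i-b_1)\rho_i, \tag{11}$$
$$v'+2\omega=v\,\big[(b_1+2\phi)-\phi\,(v-1)\big]. \tag{12}$$
From (8) we have $2y\omega=R-v$, and so
$$2y\,\omega'=R'-(v'+2\omega). \tag{13}$$

We claim that $x_1',\rho_2',\dots,\rho_n'$ are all negative on $(0,y_1)$. By (9) this holds near $0$. Suppose it fails, and let $y_*$ be the first point where one of them vanishes. At $y_*$ we have $R'\le0$, $v'\ge0$, and $\rho_i<1$ for $i\ge2$.

At this point $v'+2\omega>0$. If $\phi>0$, this follows from $v'\ge0$ and $\omega>0$. If $\phi\le0$, both terms in the bracket of (12) are nonnegative by (10), and they are not both zero. So (13) gives $\omega'(y_*)<0$.

There are now two cases.

- If $\rho_i'(y_*)=0$ for some $i\ge2$, differentiating (11) gives $\rho_i''=\omega'(1-\rho_i)<0$ at $y_*$.
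- If $x_1'(y_*)=0$, then $\phi'=\omega'x_1$ there, and differentiating (6) gives $x_1''=\omega'x_1(1-x_1)<0$.

A function that is negative before $y_*$ and zero at $y_*$ cannot have a negative derivative there. Both cases are impossible, and the claim follows.

On $(0,y_1)$, therefore, $S=x_1R$, where $x_1$ is positive and decreasing and $R$ is decreasing. So $S$ strictly decreases while it is positive, and it cannot become positive again in this interval.

If $y_1$ is finite, then $x_i(y_1)\le x_1(y_1)=0$ for all $i$. Whenever all $x_i\le0$, we have $\phi=(S-1)/(2y)<0$. By (6), any $x_i$ that equals zero then has derivative $\phi<0$. So all $x_i$ stay nonpositive after $y_1$, and so does $S$. ∎

*Proof of Theorem 2(ii).* Take one principal axis with $\beta_0=1$, and many equal short axes whose total contribution to $\mathbb E D^2$ is $c>0$. As their number grows, $D^2$ converges in law to $c+\Gamma$, where $\Gamma$ is a gamma variable of shape $1/2$ and rate $1$. The density of $(c+\Gamma)^{s/2}$ at $y^{s/2}$ is proportional to
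$$y^{1-s/2}(y-c)^{-1/2}e^{-y}.$$
It tends to infinity as $y\downarrow c$. At $y=(1-s)/4$ its logarithmic derivative tends to $1$ as $c\to0$. So for small $c$ it first falls and later rises. Now apply (W). ∎

## 5 A single convex cluster in the plane

**Theorem 3.** *For the uniform distribution on any convex body $K\subset\mathbb R^2$, the distance $D$ is unimodal.*

By (W) we may assume that $K$ is smooth and strictly convex. We show that every critical point of $p$ in $(0,\operatorname{diam}K)$ is a strict local maximum. There is then only one critical point, since two would have a minimum between them.

Put $g(x)=|K\cap(K+x)|/|K|$. This function is even, and $g(0)=1$. It is convex along rays by (2). By the Brunn–Minkowski inequality, $\sqrt g$ is concave on its support.

The function $g$ is also $C^1$ away from the origin. Indeed, $|K|\nabla g(x)$ is the integral of the outer normal over the part of $\partial(K+x)$ inside $K$. This is continuous in $x\ne0$, because the two boundaries share at most two points.

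Fix $0<r<\operatorname{diam}K$. On the unit circle define
$$\gamma(\theta)=g(r\theta),\qquad \sigma(\theta)=-r\,\frac{\partial}{\partial r}g(r\theta),\qquad m=\min\gamma,$$
and write $\langle\cdot\rangle$ for the mean over $\theta$. Convexity of $g$ and concavity of $\sqrt g$ along the ray give
$$2(\sqrt\gamma-\gamma)\le\sigma\le1-\gamma. \tag{14}$$

The next lemma ties the different directions together. For $s>m$, let $4a(s)$ be the angular measure of $\{\gamma>s\}$, so that $0\le a(s)<\pi/2$.

**Lemma 2.** *For every measurable $\psi\ge0$,*
$$\langle\psi(\gamma)\,\sigma\rangle\ge\frac2\pi\int_m^1\psi(s)\tan a(s)\,ds. \tag{15}$$

*Proof.* Let $s\in(m,\max\gamma)$ be a regular value of $\gamma$, as almost every such $s$ is. The set $\{\gamma<s\}$ consists of antipodal pairs of arcs and has measure $2\pi-4a(s)$. So each arc has an angle $2c\le\pi-2a(s)$.

The convex set $\{g\ge s\}$ contains the chord joining the ends of such an arc on the circle of radius $r$. At either end, $g$ therefore has a nonnegative derivative along the chord. The chord makes the angle $c$ with the circle, so
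$$\sigma\sin c-|\gamma'|\cos c\ge0.$$
Thus $\sigma/|\gamma'|\ge\cot c\ge\tan a(s)$ at each end. There are at least four ends, and the change of variable $s=\gamma(\theta)$ gives (15). ∎

*Proof of Theorem 3.* Let $r$ be a critical point. By (1), $p(r)$ is proportional to $r\langle\gamma\rangle$, so
$$\langle\sigma\rangle=\langle\gamma\rangle. \tag{16}$$
Put $w=\sqrt m$.

**Step 1: $w\ge1/5$.** We have $\frac\pi2\langle\gamma\rangle=\frac\pi2m+\int_m^1a(s)\,ds$. So (15) with $\psi=1$, together with (16), gives
$$\int_m^1(\tan a-a)\,ds\le\frac{\pi m}2. \tag{17}$$
In particular $m>0$, since $\gamma$ is not identically zero.

Suppose $w<1/5$, and let $a_0=a(3m)$. As $a$ is nonincreasing, (17) gives $\tan a_0-a_0\le\pi/4$. Hence $a_0<1.09$.

We split $\frac\pi2\langle\gamma-\sigma\rangle$ into two parts. By (15), the set $\{\gamma>3m\}$ contributes at most
$$3ma_0+\int_{3m}^1(a-\tan a)\,ds\le3ma_0.$$
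On the remaining set, (14) gives $\gamma-\sigma\le3\gamma-2\sqrt\gamma\le3m-2w$. The second inequality holds because $w\le\sqrt\gamma\le\sqrt3w$ and $(1+\sqrt3)w<2/3$. Adding the two parts and using (16),
$$0\le3ma_0+\Big(\frac\pi2-a_0\Big)(3m-2w)<\frac{3\pi}2w^2-0.96\,w<0 .$$
This is a contradiction.

**Step 2: a sufficient condition for a maximum.** Concavity of $\sqrt g$ gives
$$g((1+\varepsilon)r\theta)\le\Big(\sqrt\gamma-\frac{\varepsilon\sigma}{2\sqrt\gamma}\Big)^2 .$$
Multiply by $1+\varepsilon$, average, and use (16). This yields
$$\frac{p((1+\varepsilon)r)}{p(r)}\le1+\frac{J\varepsilon^2}{4\langle\gamma\rangle}+O(|\varepsilon|^3),\qquad J=\Big\langle\frac{\sigma^2}\gamma-4\sigma\Big\rangle .$$
It suffices to prove $J<0$. If $m>1/5$ this is immediate, because $0<\sigma\le1-\gamma<4\gamma$. So from now on $0.2\le w<0.45$.

**Step 3: reduction to one variable.** By (14), $(\sigma-2\sqrt\gamma+2\gamma)(\sigma-1+\gamma)\le0$. Equivalently,
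$$\frac{\sigma^2}\gamma-4\sigma\le u(\gamma)\sigma-v(\gamma),\qquad u(s)=\frac1s+\frac2{\sqrt s}-7,\quad v(s)=2\Big(\frac1{\sqrt s}-1\Big)(1-s).$$
Put $\psi(s)=u(m)-u(s)$, which is nonnegative for $s\ge m$. By (16),
$$J\le\langle u(m)\gamma-v(\gamma)\rangle-\langle\psi(\gamma)\sigma\rangle .$$

Let $h(\alpha)\in[w,1]$, for $0<\alpha<\pi/2$, be the nonincreasing rearrangement of $\sqrt\gamma$. Thus $h(\alpha)^2>s$ exactly when $\alpha<a(s)$. Define
$$\Psi(h)=\int_m^{h^2}\psi(s)\,ds=\frac{h^2}{w^2}-1-2\ln\frac hw+\frac{2(h-w)^2}w .$$
Since $\tan a=\int_0^a(1+\tan^2\alpha)\,d\alpha$, Lemma 2 and Fubini's theorem give
$$\langle\psi(\gamma)\sigma\rangle\ge\frac2\pi\int_0^{\pi/2}\Psi(h)(1+\tan^2\alpha)\,d\alpha .$$
Direct substitution gives
$$u(m)h^2-v(h^2)-\Psi(h)=-2\ln w-2w+B(h),\qquad B(h)=3+2\ln h-\frac2h+6h-9h^2.$$
Consequently
$$J\le-2\ln w-2w+\frac2\pi\int_0^{\pi/2}\big[B(h)-\Psi(h)\tan^2\alpha\big]\,d\alpha. \tag{18}$$

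**Step 4: the estimate.** We have $B(0.7)<-0.78$ and $0<B'(0.7)<0.34$. Moreover, $B''=-2h^{-2}-4h^{-3}-18$ is below $-18$ everywhere and below $-32$ on $(0,0.7]$. Taylor's formula at $0.7$ gives
$$B(h)\le-0.77-16\,(0.7-h)_+^2 .$$
From $\ln z\le z-1$ and $w\ge0.2$ we get
$$\Psi(h)\ge\frac{1+2w}{w^2}(h-w)^2\ge16\kappa^2(h-w)^2,\qquad\kappa=\frac1{3.4\,w}.$$

Put $\tau=\kappa^2\tan^2\alpha$. Minimising over $h$, and then integrating over $\alpha$, we find
$$(0.7-h)_+^2+\tau(h-w)^2\ge\frac{\tau}{1+\tau}(0.7-w)^2,\qquad\frac2\pi\int_0^{\pi/2}\frac{\tau\,d\alpha}{1+\tau}=\frac\kappa{1+\kappa}.$$
So (18) yields
$$J\le(-2\ln w-2w-0.77)-\frac{16(0.7-w)^2}{1+3.4\,w}.$$

The first bracket is convex in $w$. It is below $2.05$ at $w=0.2$ and below $-0.07$ at $w=0.45$. Hence it is below $3.76-8.5w$ between these points. Finally,
$$16(0.7-w)^2-(1+3.4w)(3.76-8.5w)=44.9\,w^2-26.684\,w+4.08 .$$
This quadratic is positive, because $26.684^2<713<732<4\cdot44.9\cdot4.08$. Hence $J<0$. ∎

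## 6 Valley based approach to clusterability

By Theorem 1, a second mode does not prove that there is a second cluster. A sufficiently deep valley is better evidence. Fix a ratio $1<\lambda\le3$. Let $\mu$ be the law of the data, and let $F$ be the distribution function of $D$.

**Definition 1.** For $0<\alpha\le1$, the law $\mu$ is *$\alpha$-valley-free* if
$$F(\lambda t)-F(t)\ge\alpha\,F(t)(1-F(t))\quad\text{for all }t\ge0 .$$
A closed ball $B(x,t)$ of mass $M$ is *$\varepsilon$-isolated* if the shell $B(x,\lambda t)\setminus B(x,t)$ has mass less than $\varepsilon M(1-M)$.

**The test.** Fix positive integers $T$ and $N\ge2T$. Draw $N$ independent pairs of points and sort their distances, $D_{(1)}\le\dots\le D_{(N)}$. Report "clusterable" if $D_{(j+1)}>\lambda D_{(j)}$ for some $j$ with $T\le j\le N-T$.

**Theorem 4.** *The following hold in every dimension.*

1. *If $\mu$ is $\alpha$-valley-free, the test reports "clusterable" with probability at most $(28/\alpha)e^{-\alpha T/6}$.*
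2. *Every log-concave law, and the uniform law on a circle, is $\frac{\lambda-1}2$-valley-free.*
3. *A law that is not $\alpha$-valley-free has a $2\alpha$-isolated ball.*
4. *Suppose $\mu$ consists of $k$ clusters of diameter at most $t$ at mutual distances above $\lambda t$, the heaviest having mass $w_{\max}<1$. If $N\ge2T\max\{k,1/(1-w_{\max})\}$, the test reports "clusterable" with probability at least $1-2e^{-T/4}$.*

*Proof.* (1) Write $D_{(j)}=F^{-1}(U_{(j)})$, with uniform order statistics $U_{(j)}$. The map $u\mapsto u+\alpha u(1-u)$ is increasing on $[0,1]$, and $F(D_{(j)})\ge U_{(j)}$. So, given $U_{(j)}=u$, the event $D_{(j+1)}>\lambda D_{(j)}$ requires $U_{(j+1)}>u+\alpha u(1-u)$. This has conditional probability $(1-\alpha u)^{N-j}$.

By the Chernoff bound, $U_{(j)}\ge j/(2N)$ except with probability $e^{-j/6}$. The event therefore has probability at most $2e^{-\alpha\min(j,N-j)/6}$. Summing over $j$ gives the bound.

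(2) We use the dilation inequality of Lovász and Simonovits [11] and Guédon [6]. For a log-concave probability measure $\nu$, a symmetric convex set $A$ and $\lambda\ge1$, it states that
$$1-\nu(\lambda A)\le(1-\nu(A))^{(\lambda+1)/2}.$$
Apply it to the log-concave law of $X-Y$ and the ball of radius $t$. With $\alpha=(\lambda-1)/2$,
$$1-F(\lambda t)\le(1-F(t))^{1+\alpha}\le(1-F(t))(1-\alpha F(t)),$$
as required. For a circle of radius $\rho$, the function $F(t)=\frac2\pi\arcsin\frac t{2\rho}$ is convex on $[0,2\rho]$. So $F(\lambda t)\ge\min\{1,\lambda F(t)\}$, which also suffices.

(3) Fix $t$, and let $M(x)=\mu(B(x,t))$. The variables $M(X)-F(t)$ and $M(Y)-F(t)$ are mutually orthogonal projections of $\mathbf 1\{D\le t\}-F(t)$. Hence $2\operatorname{Var}M\le F(t)(1-F(t))$, which gives
$$\mathbb E\,M(1-M)\ge\tfrac12F(t)(1-F(t)).$$
The expected mass of the shell around $X$ is $F(\lambda t)-F(t)$. If no ball is $2\alpha$-isolated, this is at least $\alpha F(t)(1-F(t))$.

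(4) A pair lies within one cluster with probability at least $1/k$, and across two clusters with probability at least $1-w_{\max}$. By the Chernoff bound, each kind occurs at least $T$ times, except with probability $e^{-T/4}$. The test then fires at $j$ equal to the number of pairs of the first kind. ∎

The gap required between whole clusters in [10, Section 4] exceeds four times the largest cluster radius. So part 4 covers all such data, with $\lambda=2$.

## 7 Discussion

The multimodality criterion is the leading candidate for Ben-David's requirement of efficient testability. Its soundness turns out to depend on what one means by a single cluster.

| Single cluster | Is $D$ always unimodal? |
|---|---|
| Gaussian, any dimension and covariance | yes |
| Convex body, $d\le2$ | yes |
| Convex body, $d\ge3$ | no |
| Independent uniform features, $d$ large | no |

In the first two rows, a second mode of the distance law excludes the single-cluster model. In the last two, a consistent test of unimodality can report clusters in data that have none, once the sample is large enough. Theorem 2(ii) also warns against taking square roots of the distances before testing, since this can create modes even for a Gaussian.

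Three limits should be kept in mind. Theorems 1–3 concern the law of $D$, and they do not validate the nominal $p$-values of a dip test applied to dependent distances. The dips constructed in Theorem 1 may be very shallow, and we have not estimated the sample size needed to see them. Finally, the valley test can miss clusters whose internal and mutual distances overlap.

## 8 Conclusions

We have determined when the premise of the multimodality criterion holds for Gaussian and for uniform convex clusters. It holds for all Gaussians, with the Euclidean distance exactly at the critical power. It holds for all convex bodies in the plane, and it fails from dimension three on. Testing for a valley removes these false alarms, and needs a number of distances that does not depend on the dimension.

Two questions remain open. The first is whether Theorem 3 extends to all log-concave laws in the plane. The second is whether $D^2$ is unimodal for every log-concave law in every dimension. If it is, squaring the distances would repair the original criterion for all such clusters.
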